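# Sharp overshoot of the primal-dual Laplacian gradient flow after cost changes that preserve the optimal allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how far a change of costs can displace a single agent under the primal-dual Laplacian gradient flow of Ding and Jovanović. The network is connected and undirected with at most $n$ agents, and the costs are $m$-strongly convex with $L_f$-Lipschitz derivatives. The flow starts at rest, each marginal cost changes by at most $\epsilon$, and the optimal allocation stays the same. If the augmentation parameter satisfies $\mu L_f\le1$ and $\nu=m\mu n$ is large, the worst-case displacement is $(\epsilon/m)\sqrt{\nu/\log\nu}$, up to absolute constants. The upper bound holds for the nonlinear dynamics, and the lower bound is attained on trees of degree three. Polynomial growth persists for every Laplacian flow with network-independent local dynamics that broadcasts one scalar per agent and is exact, smooth near its equilibria, and locally exponentially stable. Each such flow amplifies some small cost change, which may move the optimum, by $\Omega(\sqrt n/\log n)$. On networks with unit weights, the exponent $1/2$ is optimal for this class.**

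## I. Introduction

In resource allocation, a group of agents divides a fixed quantity so that the total cost is as small as possible. Economic dispatch, in which generators share a load, is a standard instance. We study the problem

$$
\begin{array}{ll}
\underset{x}{\text{minimize}} & f(x)=\sum_i f_i(x_i)\\
\text{subject to} & \mathbb 1^Tx=b,\quad x\ge0,
\end{array}\tag{1}
$$

where $b>0$ and agent $i$ communicates only with its neighbors. When an algorithm for (1) runs online, each agent has to implement the transient that follows a change of prices. The largest displacement of any agent then matters as much as convergence.

Two lines of work are relevant. The first concerns Laplacian gradient flows, which conserve the resource by moving it along edges [1], [2]. Local constraints were incorporated through a non-smooth exact penalty in [3]. Ding and Jovanović [4] instead used the proximal augmented Lagrangian [5] to obtain Lipschitz continuous dynamics, and proved global asymptotic stability. They also simulated a uniform increase of all costs, which does not move the optimal allocation, and proposed robustness as a topic for further study.

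The second line concerns the performance of primal-dual dynamics. Global and semi-global exponential stability are treated in [6]–[8]. Input-to-state stability and finite $L_2$ gain were established in [9] and [10]. For quadratic programs with equality constraints, including resource allocation, $H_2$ norms were computed in [11]. These estimates use Euclidean norms. Converting such an estimate into a bound for each agent, as in scalable notions of stability [12], costs a factor $\sqrt n$. The results above do not say whether this loss occurs.

We show that nearly all of it occurs for the flow of [4], and we determine the remaining factor.

- For cost changes that preserve the optimal allocation, the worst-case gain of this flow is $\Theta(\sqrt{n/\log n})$ when the parameters are fixed. For $\mu L_f\le1$ and large $m\mu n$, we also obtain the sharp dependence on $m$ and $\mu$ (Theorems 4 and 9).
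- The lower bound $\Omega(\sqrt{n/\log n})$ holds for every network-independent local multiplier controller that is exact, smooth near equilibrium, and locally exponentially stabilizing. If the controller may also read the local cost, general small cost changes still give the gain $\Omega(\sqrt n/\log n)$ (Theorem 8).
- For general cost changes and unit edge weights, the flow of [4] has gain $O(\sqrt n\log n)$ (Theorem 5). It therefore has the best exponent in this class.

By comparison, the unconstrained Laplacian gradient flow has gain at most $2/m$ on every network. The difference comes from agents held at zero. Exactness forces them to contain an integrator, so they carry weakly damped waves, and a tree can focus these waves on one agent.

Related effects are known for double integrators in vehicle strings [13] and directed rings [14], and for viscous waves in Euclidean space [15]. Our upper bound adapts the $\ell_p$ test functions used for linear resolvents in [16], [17] to entire trajectories of a nonlinear system. Our lower bound combines the radial reduction on trees [18] with the oscillatory-integral method for maximum-norm instability [19].

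Section II defines the gain. Sections III and IV prove the upper and lower bounds. Section V interprets them for economic dispatch, and Section VI lists what remains open.

## II. Problem formulation and background

*Assumption 1:* Each $f_i:\mathbb R\to\mathbb R$ is $m$-strongly convex and $f_i'$ is $L_f$-Lipschitz. The network is connected and undirected, with at most $n$ agents, positive edge weights $a_{ij}$, and Laplacian $L$.

Let $g$ be the indicator function of the nonnegative orthant. Its Moreau envelope is $M_{\mu g}(v)=\frac1{2\mu}\sum_i\min\{v_i,0\}^2$, and we use the same symbol for scalar arguments. For $\mu>0$, the flow of [4] is

$$
\begin{aligned}
\dot x&=-L\big(\nabla f(x)+\nabla M_{\mu g}(x+\mu y)\big),\\
\dot y&=\mu\big(\nabla M_{\mu g}(x+\mu y)-y\big).
\end{aligned}\tag{2}
$$

On the invariant hyperplane $\mathbb 1^Tx=b$, it has the unique equilibrium

$$
\bar x_i=\max\{(f_i')^{-1}(\bar\lambda),0\},\qquad \bar y_i=\min\{\bar\lambda-f_i'(0),0\},\tag{3}
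$$

where the price $\bar\lambda$ is determined by $\mathbb 1^T\bar x=b$. Thus $\bar x$ solves (1), $\bar y\in\partial g(\bar x)$, and $\nabla f(\bar x)+\bar y=\bar\lambda\mathbb 1$. This equilibrium is globally asymptotically stable on the hyperplane [4, Theorem 3].

In a *cost step of size $\epsilon$*, the flow rests at the equilibrium for earlier costs $f^-$. At $t=0$ these are replaced by $f$, where

$$
\delta:=\nabla f(x(0))-\nabla f^-(x(0)),\qquad\|\delta\|_\infty\le\epsilon .
$$

The step is *neutral* if it preserves the optimal allocation, that is, if $x(0)=\bar x$.

The initial state is also the equilibrium for the costs $f(x)-\delta^Tx$. It is therefore given by (3) with $\lambda^-+\delta_i$ in place of $\bar\lambda$, for some $\lambda^-$. Both allocations sum to $b>0$, so monotonicity gives $|\lambda^--\bar\lambda|\le\epsilon$. Hence

$$
\|x(0)-\bar x\|_\infty\le2\epsilon/m,\qquad\|y(0)-\bar y\|_\infty\le2\epsilon.\tag{4}
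$$

For given $n,m,L_f,\mu$, define the worst-case gain

$$
\Gamma:=\sup\ \|x(t)-\bar x\|_\infty/\epsilon .
$$

The supremum is over $t\ge0$, $b>0$, all networks and costs in Assumption 1, and all neutral steps of size $\epsilon>0$. We write

$$
\nu:=m\mu n,\qquad K:=1+\mu L_f,
$$

and $\|\cdot\|$ denotes the Euclidean norm.

For comparison, consider the unconstrained flow $\dot x=-L\nabla f(x)$. After any cost step, it starts in the box $\{x:|f_i'(x_i)-\lambda^-|\le\epsilon\text{ for all }i\}$. The vector field does not point outward on any face of this box, so no agent moves by more than $2\epsilon/m$. The same holds when $x\ge0$ is approximated by a smooth separable convex penalty.

## III. Upper bounds on the overshoot

Assumption 1 holds throughout this section. No restriction is placed on the size of the step or on changes of the active set.

### A. Dissipation inequalities

Set

$$
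\tilde x=x-\bar x,\quad\tilde y=y-\bar y,\quad q=\nabla f(x)-\nabla f(\bar x),\quad\tilde p=q+\tilde y+\dot y/\mu,
$$

so that $\dot x=-L\tilde p$. The point $z=x-\dot y$ is the projection of $x+\mu y$ onto the orthant, and $y+\dot y/\mu\in\partial g(z)$. Monotonicity in each coordinate gives $(\tilde x_i-\dot y_i)(\tilde y_i+\dot y_i/\mu)\ge0$, or

$$
\tilde x_i\tilde p_i\ \ge\ \tilde x_iq_i+\tilde y_i\dot y_i+\dot y_i^2/\mu.\tag{5}
$$

The Lyapunov function of [4], $V(\tilde x,\tilde y)=\frac12\tilde x^TL^\dagger\tilde x+\frac12\|\tilde y\|^2$, therefore satisfies

$$
\dot V\le-m\|\tilde x\|^2-\|\dot{\tilde y}\|^2/\mu.\tag{6}
$$

In particular, all signals are bounded.

The same calculation applies to the difference of two solutions on the same hyperplane. As is usual for monotone evolutions [20], we compare a solution with its shift by $h$, integrate, divide by $h^2$, and let $h\to0$. With $W:=V(\dot x,\dot y)=\frac12\tilde p^TL\tilde p+\frac12\|\dot y\|^2$, this yields

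$$
W(t_2)+m\int_{t_1}^{t_2}\|\dot x\|^2\le W(t_1),\qquad0\le t_1\le t_2.\tag{7}
$$

Next, introduce the share of agent $i$ in the proximal augmented Lagrangian,

$$
\mathcal L_i=f_i(x_i)-f_i(\bar x_i)-\bar\lambda\tilde x_i+M_{\mu g}(x_i+\mu y_i)-\tfrac\mu2y_i^2 .
$$

The last two terms equal $y_i\dot y_i+\dot y_i^2/(2\mu)$. The first three sum to at least $\frac m2\tilde x_i^2-\bar y_i\tilde x_i$. Moreover, $\bar y_i(\tilde x_i-\dot y_i)=\bar y_i(z_i-\bar x_i)\le0$. Together with the chain rule, these facts give

$$
\dot{\mathcal L}_i=\tilde p_i\dot x_i+\dot y_i^2,\qquad
\mathcal L_i\ge\tfrac m2\tilde x_i^2+\tilde y_i\dot y_i+\tfrac1{2\mu}\dot y_i^2.\tag{8}
$$

We first consider initial conditions with

$$
x(0)=\bar x,\qquad\|\tilde y(0)\|_\infty\le\epsilon.\tag{9}
$$

By (4), these include every neutral step of size $\epsilon/2$. Since $\bar x\ge0$, condition (9) implies $\mathcal L_i(0)\le0$.

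*Lemma 1:* Under (9), for every $t>0$,

$$
\|\tilde x(t)\|\le\frac\epsilon m\sqrt\nu,\qquad\int_t^\infty\|\dot x\|^2\le\frac{\nu\epsilon^2}{2m^2t}.
$$

*Proof:* Sum the identity in (8) over the agents and integrate it. Using $\mathcal L_i\ge\frac m2\tilde x_i^2-\frac\mu2\tilde y_i^2$ and then (6), we obtain

$$
\frac m2\|\tilde x(t)\|^2+\int_0^t\tilde p^TL\tilde p\ \le\ \frac\mu2\|\tilde y(t)\|^2+\int_0^t\|\dot y\|^2\ \le\ \frac{\mu n\epsilon^2}2.
$$

This proves the first bound and shows that $\int_0^tW\le\mu n\epsilon^2/2$. Since $W$ is nonincreasing, $W(t)\le\mu n\epsilon^2/(2t)$. The second bound follows from (7). ■

### B. A weighted estimate for each agent

Lemma 1 shows that the motion is slow at late times. We now show that it cannot concentrate on one agent at early times. For $\sigma>0$ and scalar signals $u,v$, let

$$
\langle u,v\rangle=2\sigma\int_0^\infty e^{-2\sigma t}u(t)v(t)\,dt,\qquad\|u\|_\sigma^2=\langle u,u\rangle .
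$$

Define

$$
\rho=\min\{\sigma,\mu\},\qquad r=\sqrt{\rho/\mu}\in(0,1],\qquad\beta=\frac{r^2}{2\sigma}\le\frac1{2\mu}.
$$

We give each agent a constant weight $w_i$ that depends on its whole trajectory,

$$
P_i=1+\|\tilde p_i\|_\sigma^2/\epsilon^2,\qquad w_i=P_i^{r/4}.
$$

*Lemma 2:* Under (9), $\ \sum_iw_i\langle\tilde p_i,\tilde x_i+\beta\dot x_i\rangle\le0$.

*Proof:* Let $(Ju)(t)=\int_0^tu$, $w(u)=(1+\|u\|_\sigma^2/\epsilon^2)^{r/4}$, and $\Phi(u)=w(u)u$. Since $\tilde x+\beta\dot x=-L(J+\beta)\tilde p$, the sum in the statement equals

$$
-\sum_{\{i,j\}}a_{ij}\big\langle\Phi(\tilde p_i)-\Phi(\tilde p_j),\,(J+\beta)(\tilde p_i-\tilde p_j)\big\rangle .
$$

It suffices to show that each inner product is nonnegative. Fix an edge and put $d=\tilde p_i-\tilde p_j$. The derivative of $\Phi$ is

$$
D\Phi(u)\,d=w(u)\Big(d+\frac r2\,\frac{\langle u,d\rangle}{\epsilon^2+\|u\|_\sigma^2}\,u\Big).
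$$

Integration along the segment from $\tilde p_j$ to $\tilde p_i$ gives $\Phi(\tilde p_i)-\Phi(\tilde p_j)=\bar w(d+d')$, where $\bar w>0$ and $\|d'\|_\sigma\le\frac r2\|d\|_\sigma$. Integration by parts gives $\langle d,Jd\rangle=\sigma\|Jd\|_\sigma^2$. Therefore,

$$
\langle d+d',(J+\beta)d\rangle\ge\sigma\|Jd\|_\sigma^2+\tfrac\beta2\|d\|_\sigma^2-\tfrac r2\|d\|_\sigma\|Jd\|_\sigma .
$$

The right-hand side is nonnegative because $2\sqrt{\sigma\beta/2}=r$. ■

*Lemma 3:* If (9) holds and $\nu\ge1$, every agent satisfies

$$
X_i:=m^2\|\tilde x_i\|_\sigma^2/\epsilon^2\ \le\ 26\,K^{1/2}\,r^2\,\nu^{1-r/5}.
$$

*Proof:* We first show that, for $1\le k\le2$,

$$
k\langle\tilde y_i,\dot y_i\rangle+\tfrac1{4\mu}\|\dot y_i\|_\sigma^2\ \ge\ \rho\big(\|\tilde y_i\|_\sigma^2-5\epsilon^2\big).\tag{10}
$$

Integration by parts gives $\langle\tilde y_i,\dot y_i\rangle=\sigma(\|\tilde y_i\|_\sigma^2-\tilde y_i(0)^2)$. This proves (10) when $\|\tilde y_i\|_\sigma\ge\epsilon$. Otherwise, the left-hand side is at least $-2\sigma\epsilon^2$ by the same identity. It is also at least $-2\epsilon\|\dot y_i\|_\sigma+\|\dot y_i\|_\sigma^2/(4\mu)\ge-4\mu\epsilon^2$. It is thus at least $-4\rho\epsilon^2$, which proves (10).

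By (8) and $\mathcal L_i(0)\le0$,

$$
\langle\tilde p_i,\dot x_i\rangle=2\sigma\big(\langle\mathcal L_i,1\rangle-\mathcal L_i(0)\big)-\|\dot y_i\|_\sigma^2\ \ge\ 2\sigma\langle\tilde y_i,\dot y_i\rangle-\|\dot y_i\|_\sigma^2 .
$$

Multiply this by $\beta$, add the weighted integral of (5), and apply (10) with $k=1+r^2$. The result is $\langle\tilde p_i,\tilde x_i+\beta\dot x_i\rangle\ge\rho(Q_i-5\epsilon^2)$, where

$$
Q_i=\langle\tilde x_i,q_i\rangle/\rho+\|\tilde y_i\|_\sigma^2+\tfrac14\|\dot y_i/\mu\|_\sigma^2\ \ge0 .
$$

Lemma 2 now yields

$$
\sum_iw_iQ_i\le5\epsilon^2\sum_iw_i.\tag{11}
$$

Since $\|q_i\|_\sigma^2\le L_f\langle\tilde x_i,q_i\rangle$, the Cauchy–Schwarz inequality gives $\|\tilde p_i\|_\sigma^2\le(\rho L_f+5)Q_i\le5KQ_i$. Hence (11) implies $\sum_iw_iP_i\le26K\sum_iw_i$. The weights increase with $P_i$, so Chebyshev's sum inequality bounds the arithmetic mean of the $P_i$ by $26K$. Jensen's inequality then gives $\sum_iw_i\le(26K)^{1/4}n$. Returning to (11), we find

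$$
w_iQ_i\le5(26K)^{1/4}n\epsilon^2.\tag{12}
$$

It remains to bound $w_i$ from below. By (5) and (10) with $k=1$, we have $m\|\tilde x_i\|_\sigma^2\le\langle\tilde x_i,\tilde p_i\rangle+5\rho\epsilon^2$. Thus $X_i\le\sqrt{X_iP_i}+5m\mu$, and so $X_i\le P_i+10m\mu\le10KP_i$. Also, $X_i\le m\rho Q_i/\epsilon^2$. With (12), these inequalities give

$$
X_i^{1+r/4}\le(10K)^{1/4}w_iX_i\le21K^{1/2}r^2\nu .
$$

Raise this to the power $1-r/(4+r)$. The claim follows from $\nu^{-r/(4+r)}\le\nu^{-r/5}$ and $r^{-2r/(4+r)}\le r^{-r/2}\le e^{1/(2e)}<26/21$. ■

### C. Bounds on the peak

*Theorem 4:* Let Assumption 1 and (9) hold, and let $\nu>1$. Then the solution of (2) satisfies

$$
\sup_{t\ge0}\|x(t)-\bar x\|_\infty\le28\,K^{1/4}\,\frac\epsilon m\sqrt{\frac\nu{\log\nu}} .
$$

*Proof:* Fix $t>0$ and take $\sigma=1/t$. The fundamental theorem of calculus gives

$$
\tilde x_i(t)^2\le\frac2t\int_{t/2}^t\tilde x_i^2+2\Big(\int_{t/2}^t\tilde x_i^2\Big)^{1/2}\Big(\int_{t/2}^t\dot x_i^2\Big)^{1/2}.
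$$

The first term is at most $e^2\|\tilde x_i\|_\sigma^2$. By Lemma 1, the last integral is at most $\nu\epsilon^2/(m^2t)$. Hence

$$
m^2\tilde x_i(t)^2/\epsilon^2\le e^2X_i+e\sqrt{2X_i\nu}.
$$

Put $\vartheta=r\nu^{-r/10}\le1$. Lemma 3 states that $X_i\le26K^{1/2}\nu\vartheta^2$, so the right-hand side is at most $212K^{1/2}\nu\vartheta$. Finally, $\vartheta\le10/(e\log\nu)$ for every $r>0$, and $2120/e<28^2$. ■

For steps that move the optimum, we prove a weaker bound.

*Theorem 5:* Let Assumption 1 hold, and let $\lambda_2$ and $\lambda_{\max}$ be the smallest positive and the largest eigenvalue of $L$. After any cost step of size $\epsilon$,

$$
\sup_{t\ge0}\|x(t)-\bar x\|\le\frac{\epsilon\sqrt n}m\Big(3+\tfrac12\log_2\big(m^2\lambda_{\max}+\lambda_{\max}/\lambda_2\big)\Big).
$$

For unit edge weights and fixed $m$, this is $O(\epsilon\sqrt n\log n)$.

*Proof:* Extend the solution as a constant to $t<0$, where it solves (2) with costs $f(x)-\delta^Tx$. Apply (6) to the difference between its shift by $h>0$ and the solution itself, and write $D_h(t)=x(t+h)-x(t)$. The Lyapunov function vanishes at $t=-h$. On $[-h,0]$, inequality (6) has the additional term $-\delta^TD_h\le\frac m2\|D_h\|^2+\frac1{2m}\|\delta\|^2$. Thus

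$$
\int_{-h}^\infty\|D_h\|^2\le hn\epsilon^2/m^2 .
$$

Fix $t\ge0$ and let $A_h=\frac1h\int_t^{t+h}x$. Then

$$
\|A_{2h}-A_h\|=\frac1{2h}\Big\|\int_t^{t+h}D_h\Big\|\le\frac{\epsilon\sqrt n}{2m}.
$$

Since $W(0)=\frac12\delta^TL\delta$, inequality (7) gives $\|A_{h_0}-x(t)\|\le\epsilon\sqrt n/m$ for $h_0=1/(m\lambda_{\max})$.

By (4), the initial value of $V(\tilde x,\tilde y)$ is at most $2n\epsilon^2(1+1/(m^2\lambda_2))$. Hence (6) gives $\|A_h-\bar x\|\le\epsilon\sqrt n/m$ for all $h\ge2m+2/(m\lambda_2)$. This range is reached from $h_0$ in at most $2+\log_2(m^2\lambda_{\max}+\lambda_{\max}/\lambda_2)$ doublings, and the triangle inequality proves the bound. For unit weights, $\lambda_{\max}\le n$ and $\lambda_2\ge4/n^2$. ■

## IV. Lower bounds for exact Laplacian flows

In this section we allow the local dynamics to be redesigned. We show that exactness forces an integrator at each agent held at zero, and then construct a tree that focuses the resulting waves.

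### A. Flows with one broadcast signal

Take unit edge weights and costs $f_i(x_i)=\frac12x_i^2+c_ix_i$. Consider

$$
\dot x=-Lp,\qquad p_i=G(x_i,\chi_i,c_i),\qquad\dot\chi_i=F\big(x_i,\chi_i,(Lp)_i,c_i\big).\tag{13}
$$

Here $p_i$ is a scalar, $\chi_i$ has any finite dimension, and $F,G$ do not depend on the network. The flow is of *gradient type* if $F$ and $G-c_i$ do not depend on $c_i$. In that case, each agent broadcasts its marginal cost plus the output of a multiplier controller. Flow (2) has this form, as does a Laplacian flow with the anti-windup PI multipliers of [8].

Call an agent *free* (type 0) if $c_i=-1$ and $x_i=1$, and *idle* (type 1) if $c_i=1$ and $x_i=0$. An assignment of types with $b\ge1$ free agents solves (1), with price zero.

*Assumption 2:* There is an internal state for each type such that, on every tree and for every assignment with a free agent:

(i) these states form an equilibrium of (13), near which $F$ and $G$ are continuously differentiable;

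(ii) the Jacobian there is Hurwitz on the hyperplane $\mathbb 1^Tx=b$;

(iii) under small changes of $c$, the continuation of this equilibrium has the optimal allocation.

Flow (2) satisfies Assumption 2, since it is affine near these equilibria and asymptotically stable.

Linearize an agent of type $k$ and substitute $(Lp)_i=-\dot x_i$. With zero initial deviations, the Laplace transforms of the deviations satisfy

$$
\hat p_i=Z_k(s)\hat x_i+B_k(s)\hat c_i,
$$

where $Z_k$ and $B_k$ are real, rational, and proper. For flows of gradient type, $B_0=B_1=1$.

*Lemma 6:* Under Assumption 2, there are $z_0,v>0$ and $\kappa\ge1$ such that, for $0<|s|\le1/\kappa$,

$$
\max\Big\{\Big|\frac{Z_0(s)}{z_0}-1\Big|,\ \Big|\frac{B_0(s)}{z_0}-1\Big|,\ \Big|\frac{sZ_1(s)}{v^2}-1\Big|\Big\}\le\kappa|s|.\tag{14}
$$

For (2), one can take $z_0=v=1$ and $\kappa=1+1/\mu$.

*Proof:* Let $F_k=\partial F/\partial\chi$ at type $k$. Suppose that an eigenvector of $L$ with eigenvalue $\lambda>0$ is supported on agents of type $k$. Deviations proportional to it form an invariant subspace of the linearization, with characteristic polynomial

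$$
\det(sI-F_k)\,\big(s+\lambda Z_k(s)\big).\tag{15}
$$

By (ii), this polynomial is Hurwitz.

Consider two free agents. Equal deviations of their internal states evolve with the matrix $F_0$, which is therefore Hurwitz. Thus $Z_0$ and $B_0$ are analytic at zero. Evaluating (15) at $s=0$ gives $z_0:=Z_0(0)>0$. The transfer function from $c_1$ to $x_1$ is $-B_0/(s+2Z_0)$. By (iii), its value at zero is $-1/2$, so $B_0(0)=z_0$.

For one free and one idle agent, the corresponding transfer function of the free agent is $-B_0/(s+Z_0+Z_1)$. By (iii), it vanishes at zero. Hence $Z_1(s)=\zeta s^{-l}(1+O(s))$ with $l\ge1$ and real $\zeta\neq0$.

Finally, take a path with an odd number $N$ of agents, of which only the middle one is free. The eigenvector for $\lambda=2-2\cos(\pi/N)$ vanishes at the middle, so (15) applies with $k=1$. By Rouché's theorem, as $N\to\infty$ it has zeros asymptotic to each of the $(l+1)$st roots of $-\zeta\lambda$. One of these roots has positive real part unless $l=1$ and $\zeta>0$. This proves (14) with $v=\sqrt\zeta$ and a sufficiently large $\kappa$.

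For (2), $Z_0=B_0=1$ and $Z_1=1+1/\mu+1/s$. ■

### B. A focusing tree

For positive integers $H,\ell,\Lambda$, define a rooted tree as follows. Vertices at depths $\ell,2\ell,\dots,H\ell$ have two children. The leaves have depth $H\ell+\Lambda$. All other vertices, including the root, have one child. The tree has maximum degree three and at most $2^H(\ell+\Lambda)$ vertices. We use two configurations:

(a) $\Lambda=2H\ell$, only the root is free, and the flow is of gradient type;

(b) $\Lambda=1$, and exactly the root and the leaves are free.

Let $R_j(t)$ be the linearized response of the root's allocation to a unit step in $c_i$ at all $2^H$ vertices of depth $H\ell+j$.

*Lemma 7:* Let (14) hold. There are $A,H_0,\eta>0$, depending only on $z_0$ and $v$, such that for $H\ge H_0$ and $\ell=\lceil A\kappa H\rceil$,

$$
\text{(a)}\quad\sup_{t\ge0}\sum_{j=1}^{H\ell}|R_j(t)|\ge\eta\sqrt{2^HH},\qquad\qquad
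\text{(b)}\quad\sup_{t\ge0}|R_1(t)|\ge\eta\sqrt{2^H/H}.
$$

*Proof:* We may assume that the supremum is finite. The Laplace integrals $\hat R_j(s)$ then converge for $\operatorname{Re}s>0$ and agree there with the rational functions computed below.

*Step 1: the transfer function.* Put $Y_k=s/Z_k$, and let $k(i)$ be the type of agent $i$. For $\hat c=\delta/s$, the equation $s\hat x=-L\hat p$ becomes

$$
\big(L+\operatorname{diag}(Y_{k(i)})\big)\hat p=\big(B_{k(i)}\delta_i/Z_{k(i)}\big)_i .
$$

The matrix on the left is symmetric, and it is invertible for all but finitely many $s$. The root column of its inverse depends only on the depth $j$. Denoting this column by $h(j)$, we have

$$
\text{(a)}\quad\hat R_j=\frac{2^H\,h(H\ell+j)}{Z_0Z_1},\qquad\qquad
\text{(b)}\quad\hat R_1=\frac{2^HB_0\,h(H\ell+1)}{Z_0^2}.\tag{16}
$$

For small $\kappa|s|$, define $\gamma=(s/v)(1+O(\kappa|s|))$ by $2\cosh\gamma=2+Y_1$. Set $\tau=\tanh(\gamma/2)$, $\alpha=Y_0/\sinh\gamma-\tau$, and

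$$
E^+(j)=\frac{h(j)\cosh\gamma-h(j+1)}{\sinh\gamma},\qquad E^-(j)=\frac{h(j-1)-h(j)\cosh\gamma}{\sinh\gamma}.
$$

These definitions imply

$$
\begin{bmatrix}h(j-1)\\E^+(j-1)\end{bmatrix}=S(\gamma)\begin{bmatrix}h(j)\\E^-(j)\end{bmatrix},\qquad
S(u):=\begin{bmatrix}\cosh u&\sinh u\\\sinh u&\cosh u\end{bmatrix}.
$$

The vertex equations take the following form.

- At an idle vertex with zero, one, or two children, $E^-$ equals $\tau h$, $E^+$, or $2E^+-\tau h$, respectively.
- At a free leaf, $E^-=\alpha h$.
- At the root, $(\alpha h+E^+)\sinh\gamma=1$.

Solving from the leaves gives $E^+(H\ell)=\alpha'h(H\ell)$, where

$$
\begin{aligned}
\text{(a)}\quad&\alpha'=\tanh\big(\gamma(\Lambda+\tfrac12)\big),&&\frac{h(H\ell+j)}{h(H\ell)}=\frac{\cosh(\gamma(\Lambda+\frac12-j))}{\cosh(\gamma(\Lambda+\frac12))},\\
\text{(b)}\quad&\alpha'=\frac{\sinh\gamma+\alpha\cosh\gamma}{\cosh\gamma+\alpha\sinh\gamma},&&\frac{h(H\ell+1)}{h(H\ell)}=\frac1{\cosh\gamma+\alpha\sinh\gamma}.
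\end{aligned}\tag{17}
$$

Continuing to the root, with $u=\ell\gamma$, we obtain

$$
h(H\ell)=\frac1{\Delta\sinh\gamma},\qquad
\Delta=\begin{bmatrix}\alpha&1\end{bmatrix}T^H\begin{bmatrix}1\\\alpha'\end{bmatrix},\qquad
T=S(u)\begin{bmatrix}1&0\\-\tau&2\end{bmatrix}.\tag{18}
$$

*Step 2: a pass band.* Since $\det T=2$, the eigenvalues of $T$ are $\sqrt2e^{\pm\psi}$, where

$$
\cosh\psi=\frac{3\cosh u-\tau\sinh u}{2\sqrt2}.
$$

Near $(u,\tau)=(\mathrm i\pi/2,0)$ they are distinct, and we choose the analytic branch with $\psi(\mathrm i\pi/2,0)=\mathrm i\pi/2$. The spectral decomposition of $T$ gives

$$
\Delta=2^{H/2}\big(d_+e^{H\psi}+d_-e^{-H\psi}\big),
$$

where $d_\pm$ are continuous in $(u,\tau,\alpha,\alpha')$. At $(u,\tau)=(\mathrm i\pi/2,0)$,

$$
d_\pm=\tfrac12\big(\alpha\pm1/\sqrt2\big)\big(1\pm\sqrt2\alpha'\big),
$$

so $d_+>|d_-|$ there whenever $\alpha,\alpha'>0$.

For real $\theta$ near $\pi/2$, write $\psi(\mathrm i\theta,0)=\mathrm i\phi(\theta)$. With $k_0=3/(2\sqrt2)$,

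$$
\cos\phi=k_0\cos\theta,\qquad\phi'=\frac{k_0\sin\theta}{\sin\phi},\qquad\phi''=\frac{k_0(1-k_0^2)\cos\theta}{\sin^3\phi}.
$$

Take a closed interval $\mathcal I\subset(1,\pi/2)$ of positive length, sufficiently close to $\pi/2$. On it, $1\le\phi'\le2$ and $|\phi''|$ is bounded away from zero.

*Step 3: evaluation in the band.* Let

$$
s=s(\theta)=\frac v\ell\Big(\frac aH+\mathrm i\theta\Big),\qquad\theta\in\mathcal I .
$$

We choose, in this order, $\mathcal I$ close to $\pi/2$, $a$ large, $A$ large, and $H_0\ge a$ large. We write $X\approx Y$ if these choices make $X/Y$ as close to one as desired, uniformly in $\theta$, $H\ge H_0$, $\kappa$, and $1\le j\le H\ell$. The choices and all implied constants depend only on $z_0$ and $v$.

Since $\kappa|s|=O(1/(AH))$, inequality (14) gives

$$
u=\mathrm i\theta+\frac aH+O\Big(\frac1{AH}\Big),\qquad\tau=O\Big(\frac1{AH}\Big),\qquad\alpha\approx\frac v{z_0},\qquad Z_1\sinh\gamma\approx v .
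$$

Taylor expansion of $\psi$ about $(\mathrm i\theta,0)$ then yields

$$
H\psi=\mathrm iH\phi(\theta)+a\phi'(\theta)+O(1/A+a^2/H).
$$

In configuration (a), $\operatorname{Re}\gamma\cdot(\Lambda+\frac12-j)\ge a-1$ for $0\le j\le H\ell$. Hence (17) gives

$$
\alpha'\approx1,\qquad h(H\ell+j)\approx h(H\ell)\,e^{-aj/(H\ell)}e^{-\mathrm ij\theta/\ell}.
$$

In configuration (b), $\alpha'\approx v/z_0$ and $h(H\ell+1)\approx h(H\ell)$.

In both configurations, $d_+\approx d_*$ for a constant $d_*>0$, and the term containing $d_-$ is smaller by a factor $O(e^{-2a})$. Thus $\Delta\approx2^{H/2}d_*e^{a\phi'+\mathrm iH\phi}$. Substitution into (16) and (18) gives

$$
\begin{aligned}
\text{(a)}\quad&\hat R_j(s(\theta))\,e^{\mathrm i(H\phi(\theta)+j\theta/\ell)}\approx\frac{2^{H/2}}{z_0vd_*}\,e^{-a\phi'(\theta)-aj/(H\ell)},\\
\text{(b)}\quad&\mathrm i\,\hat R_1(s(\theta))\,e^{\mathrm iH\phi(\theta)}\approx\frac{2^{H/2}\ell}{z_0d_*\theta}\,e^{-a\phi'(\theta)}.
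\end{aligned}\tag{19}
$$

The right-hand sides are positive. We now fix $\mathcal I,a,A,H_0$ so that the relative errors in (19) are at most $1/2$.

*Step 4: return to the time domain.* Define

$$
\Psi_j(t)=\int_{\mathcal I}\exp\Big(\mathrm iH\phi(\theta)+\mathrm i\,\frac{j-vt}\ell\,\theta\Big)d\theta .
$$

Van der Corput's lemma states that $|\int e^{\mathrm i\varphi}|\le8\lambda^{-1/2}$ over any interval on which a smooth real function $\varphi$ satisfies $|\varphi''|\ge\lambda$ [21, Ch. VIII, Proposition 2]. Therefore $|\Psi_j(t)|\le CH^{-1/2}$, uniformly in $j$ and $t$.

Let $\sigma=\operatorname{Re}s=va/(H\ell)$. In configuration (a), Fubini's theorem and (19) give, for some $\eta'>0$,

$$
\operatorname{Re}\int_0^\infty R_j(t)e^{-\sigma t}\Psi_j(t)\,dt
=\operatorname{Re}\int_{\mathcal I}\hat R_j(s(\theta))e^{\mathrm i(H\phi+j\theta/\ell)}d\theta\ \ge\ \eta'2^{H/2}.
$$

Summing over $j=1,\dots,H\ell$, we find

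$$
\eta'H\ell\,2^{H/2}\le\frac{CH^{-1/2}}\sigma\,\sup_t\sum_j|R_j(t)|,
$$

which proves (a). In configuration (b), testing $R_1$ against $\mathrm i\,e^{-\sigma t}\Psi_0$ gives $\eta'\ell\,2^{H/2}\le CH^{-1/2}\sigma^{-1}\sup_t|R_1(t)|$. This proves (b). ■

### C. Worst-case gains

*Theorem 8:* Let (13) satisfy Assumption 2. There is $\eta>0$, depending only on the flow, with the following property. For every sufficiently large $n$, there are an instance on a tree with unit weights, maximum degree three and at most $n$ agents, a time $t$, and a vector $\delta$ with $\|\delta\|_\infty\le1$, such that the step $c\to c+\epsilon\delta$ gives

$$
\|x(t)-x(0)\|_\infty\ge\eta\,\epsilon\,\frac{\sqrt n}{\log n}
$$

for all sufficiently small $\epsilon>0$. If the flow is of gradient type, the step can be taken neutral and the bound improves to $\eta\,\epsilon\sqrt{n/\log n}$.

*Proof:* Lemma 6 allows us to apply Lemma 7. In configuration (a), the tree has at most $C\kappa2^HH^2$ vertices, where $C$ depends only on $z_0$ and $v$. Choose the largest $H$ for which this number is at most $n$. If $n/\kappa$ is large, then $H\ge H_0$, $2^HH^2\asymp n/\kappa$, and $H\asymp\log(n/\kappa)$. At some time $t$, therefore,

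$$
\sum_{j=1}^{H\ell}|R_j(t)|\ge\eta'\sqrt{\frac{n/\kappa}{\log(n/\kappa)}},\tag{20}
$$

where $\eta'$ depends only on $z_0$ and $v$.

Let $\delta_i=\operatorname{sign}R_j(t)$ at depth $H\ell+j$ for $1\le j\le H\ell$, and let $\delta_i=0$ elsewhere. Only idle agents are affected, so the step is neutral for $\epsilon<1$. Solutions depend differentiably on parameters on $[0,t]$. Hence the root moves by $\epsilon\sum_j|R_j(t)|+o(\epsilon)$, which proves the claim for flows of gradient type.

In configuration (b), the tree has at most $C\kappa2^HH$ vertices. The largest admissible $H$ gives $\sqrt{2^H/H}\asymp\sqrt{n/\kappa}/\log(n/\kappa)$. Taking $\delta$ to be the indicator of the leaves proves the general claim. ■

*Theorem 9:* There are absolute constants $\eta,\nu_0>0$ such that, whenever $\mu L_f\le1$ and $\nu=m\mu n\ge\nu_0$, the worst-case gain of (2) over neutral steps satisfies

$$
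\frac\eta m\sqrt{\frac\nu{\log\nu}}\ \le\ \Gamma\ \le\ \frac{67}m\sqrt{\frac\nu{\log\nu}} .
$$

The lower bound is attained with quadratic costs on a tree of maximum degree three with equal edge weights. For any fixed $0<m\le L_f$ and $\mu>0$, we have $\Gamma=\Theta(\sqrt{n/\log n})$.

*Proof:* The upper bounds follow from (4) and Theorem 4, since $56\cdot2^{1/4}<67$.

For the lower bounds, let $(x^\circ,y^\circ)$ solve (2) with costs $\frac12x_i^2+c_ix_i$, parameter $m\mu$, and unit weights. Then

$$
x(t)=x^\circ(t/m)/m,\qquad y(t)=y^\circ(t/m)
$$

solves (2) with costs $\frac m2x_i^2+c_ix_i$, parameter $\mu$, and weights $1/m^2$. Apply (20) to $(x^\circ,y^\circ)$, with $z_0=v=1$ and $\kappa=1+1/(m\mu)$. The constants in (20) are then absolute. This proves the last claim. If $\mu L_f\le1$, then $\nu/2\le n/\kappa\le\nu$, which proves the first. ■

## V. An example: economic dispatch problem

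Configuration (a) is a dispatch problem in which one cheap generator, the root, supplies the whole load $b=1$. Consider flow (2) with $m=1$, $\mu\le1$, and $\nu\ge\nu_0$. Let $t$ and $\delta$ be as in the proof of Theorem 8, and put $R=\sum_j|R_j(t)|$. The linearization is the same for all positive values of the idle generators' coefficients $c_i$. This has two consequences.

*A small neutral step can shut down the only running generator.* Apply the step $-2\delta/R$, whose size is $O(\sqrt{\log\nu/\nu})$. In the linearized solution, the root has output $x_0(t)=-1$. Choose the idle coefficients so large that the step is neutral and this solution satisfies $x_i+\mu y_i<0$ on $[0,t]$ at every idle generator. If the true output $x_0$ stayed nonnegative on $[0,t]$, then $y_0$ would stay zero, and the true solution would coincide with the linearized one. This is a contradiction. The output thus falls from the full load to below zero, although its optimal value never changes.

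*A common percentage change suffices for the lower bound.* Replace the costs $(1-\epsilon)f$ by $f$, with $\epsilon$ small. This step is neutral. It changes the marginal cost of idle generator $i$ by $\epsilon c_i$ and leaves that of the root at zero. The two choices $c_i=(3\pm\delta_i)/2\in[1,2]$ produce linearized responses that differ by $\epsilon R$. One of them therefore moves the root by at least $\epsilon R/2-o(\epsilon)$.

The 118-bus experiment in [4] also uses a common percentage change. It has $n=54$, $\mu=0.15$, and $m<0.006$, so $\nu<0.05$. Lemma 1 rules out large values of $m\Gamma$ in this regime. For $\mu L_f\le1$, Lemma 1 and Theorem 9 show that $m\Gamma$ stays bounded as the network grows if and only if $\mu=O(1/(mn))$. Such tuning makes the proportional gain $1/\mu$ at least of order $mn$. It also slows the decay of the multipliers of free agents, which obey $\dot y_i=-\mu y_i$.

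## VI. Concluding remarks

The global asymptotic stability of the primal-dual Laplacian gradient flow cannot be strengthened, at fixed $\mu$, to a bound on each agent that is uniform in the network size. For cost changes that preserve the optimum, the worst-case gain has exact order $\sqrt{n/\log n}$. No other multiplier controller of gradient type satisfying Assumption 2 improves this order. For general cost changes on networks with unit weights, no flow (13) satisfying that assumption improves the exponent $1/2$.

Three questions remain. First, for steps that move the optimum, we have only located the gain of (2) on networks with unit weights between $\sqrt{n/\log n}$ and $\sqrt n\log n$. Second, our lower bounds use specially constructed trees, and the gain may be much smaller on particular network families. Third, Theorem 8 does not cover discontinuous dynamics such as those of [3], network-dependent controllers, or algorithms that exchange several signals. It would be useful to know whether a second signal permits an exact, Lipschitz continuous flow with a network-independent gain.
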